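# No prior makes the Gibbs algorithm an optimal large-margin classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low temperatures the generalization of the Gibbs algorithm can be explained by the prior volume of the hypotheses with small empirical error, and a margin in the data makes this volume positive. This paper determines how much a margin can give when prior and temperature are chosen as well as possible. For linear classification with the 0-1 loss, $n$ examples and margin $\gamma$ in high dimension, every prior at every temperature has a worst-case error at least of order $\sqrt{\ln(\gamma^2n)}/(\gamma^2n)$. In a fixed dimension $d\gg\gamma^{-2}$ and for large $n$ the order is $\sqrt d/(\gamma n)$. A Gaussian prior attains both rates, whereas the perceptron achieves $1/(\gamma^2n)$. The lower bound also holds for empirical risk minimization with an arbitrary regularizer and, up to a logarithmic factor, for all posteriors whose density decreases with the empirical error.

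## 1 Introduction

The Gibbs algorithm leaves two choices to its user, the prior and the temperature. Maurer (2025) bounds the generalization gap of a single draw from the Gibbs posterior in terms of the prior volume of hypotheses with comparable empirical error. For classification he shows that a hard margin and a prior with positive density keep this volume positive, so that the bound survives at zero temperature. He points to the benefit of a well aligned prior, extends the bound to other posteriors, and proposes the search for lower bounds.

For halfspaces and data with margin $\gamma$, the volume bound with a Gaussian prior is of order $\ln(\gamma^2n)/(\gamma^2n)$. The optimal rate is $1/(\gamma^2n)$. It is attained in expectation by the support vector machine (Vapnik and Chervonenkis, 1974) and with high probability by the perceptron (Hanneke and Kontorovich, 2021). The discrepancy could be due to the analysis, to the prior, or to the algorithm itself.

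It turns out that in high dimension one square root of the logarithm is due to the analysis and the other to the algorithm. A change of prior gains at most a constant factor. The main result is a lower bound on the true error, valid for all priors, including discrete ones and those tuned to $n$, $d$ and $\gamma$. In particular no prior gives a guarantee of the form $C(\gamma)/n$, because the constant must grow like the square root of the dimension.

Volume estimates do not suffice to prove this. At zero temperature a single example can overturn an arbitrarily large ratio of prior masses, so the posterior may find hypotheses of negligible volume. Instead we show that an algorithm which sees the data through the 0-1 loss cannot exceed the demands of a noisy example by much more than the noise level. On an imbalanced mixture of two Gaussians, every successful algorithm has to do just that.

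Section 2 fixes the setting and Section 3 proves the overshoot bound. Section 4 derives the main result, and Section 5 adds the dependence on temperature and a matching upper bound. Section 6 treats more general posteriors and Section 7 discusses the literature.

## 2 Preliminaries

The data space is $\mathcal X=\mathbb R^d\times\{-1,1\}$. As in Section 4.4 of Maurer (2025), the hypothesis space is $\mathcal H=\mathcal S^{d-1}\times\mathbb R$, and the loss of $h=(w,b)$ at $x=(z,y)$ is
$$\ell(h,x)=1\{y(\langle w,z\rangle-b)\le0\}.$$
For a sample $\mathbf x\sim\mu^n$ the true and empirical errors are $L(h)$ and $\hat L(h,\mathbf x)$. We write $\mu\in\mathcal M_\gamma$ if there is $(w^*,b^*)\in\mathcal H$ such that $\|z\|\le1$ and $y(\langle w^*,z\rangle-b^*)\ge\gamma$ almost surely.

An *algorithm* is a probability kernel $Q$ from $\mathcal X^n$ to $\mathcal H$. Its worst-case error is
$$\mathcal R(Q)=\sup_{\mu\in\mathcal M_\gamma}\mathbb E_{\mathbf x\sim\mu^n}\mathbb E_{h\sim Q(\mathbf x)}[L(h)].$$
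The proofs also use *partial* algorithms, whose total mass is at most one. For these $\Pr$ denotes the resulting sub-probability.

A prior is any probability measure $\pi$ on $\mathcal H$. The Gibbs posterior $\hat G_\beta(\mathbf x)$ has density $e^{-\beta\hat L(h,\mathbf x)}/Z_\beta(\mathbf x)$ relative to $\pi$. Since $\hat L$ takes finitely many values, it converges in total variation as $\beta\to\infty$. The limit is denoted $\hat G_\infty(\mathbf x)$.

Two measures $Q,Q'$ are *proportional on* a set $S$ if $Q(A)Q'(B)=Q(B)Q'(A)$ for all measurable $A,B\subseteq S$.

**Definition 2.1.** A partial algorithm $Q$ is *loss-driven* if for all $\mathbf x,\mathbf x'$ the measures $Q(\mathbf x)$ and $Q(\mathbf x')$ are proportional on $\{h:\ell(h,x_i)=\ell(h,x_i')\text{ for all }i\}$.

Every algorithm with a density of the form $\Psi(h,\ell(h,x_1),\dots,\ell(h,x_n))/Z(\mathbf x)$ is loss-driven. This covers $\hat G_\beta$ for every prior and, by passing to the limit, $\hat G_\infty$. The minimizer of $\hat L(h,\mathbf x)+R(h)$ is also loss-driven, for any fixed regularizer $R$ and with ties broken by a fixed linear order. Indeed, if the minimizers for $\mathbf x$ and $\mathbf x'$ both lie in the above set, they are compared in the same way on both samples, so they coincide.

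The letters $c,C,C_0$ denote positive absolute constants, which are not optimized. **Throughout we assume $0<\gamma\le1/48$ and $d,n,\beta\ge C_0/\gamma^2$.** The effective dimension at scale $s$ is
$$D_s=\min\{d,\ \gamma^{-2}\ln(\gamma^2s)\}.$$
Terms with $\beta$ in the denominator are zero for $\beta=\infty$. The standard Gaussian tail function is $T$, so that $T(s)\le e^{-s^2/2}/2$ for $s\ge0$.

## 3 A generic overshoot bound

In the application of the next theorem, $g$ is the noise in one training example. The set $\mathcal W$ consists of hypotheses which classify this example correctly whenever $\langle w,g\rangle>0$.

**Theorem 3.1.** Let $\mathcal W\subseteq\mathcal H$ be measurable and let $g\mapsto Q_g$ be a kernel from $\mathbb R^d$ to $\mathcal H$ of total mass at most one. Suppose that for all $g,g'$ the measures $Q_g$ and $Q_{g'}$ are proportional on
$$S_{g,g'}=\{(w,b)\in\mathcal W:\langle w,g\rangle>0,\ \langle w,g'\rangle>0\}.$$
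Then for standard Gaussian $g$ and $t>0$
$$\mathbb E\,Q_g\{h\in\mathcal W:\langle w,g\rangle>t\}\le\sqrt2\,e^{-t^2/12}\qquad\text{and}\qquad\mathbb E\int_{\mathcal W}e^{\langle w,g\rangle_+^2/24}\,dQ_g\le3 .$$

*Proof.* Let $g_0,g_1,g_2$ be independent standard Gaussian vectors and set $g=(g_0+g_1)/\sqrt2$ and $g'=(g_0+g_2)/\sqrt2$. Given these, draw $h=(w,b)\sim Q_g$ and $h'=(w',b')\sim Q_{g'}$ independently. Define
$$f(g)=Q_g\{h\in\mathcal W:\langle w,g\rangle>t\},\qquad E=\{h,h'\in\mathcal W,\ \langle w,g\rangle>t,\ \langle w',g'\rangle>t\}.$$
Since $g$ and $g'$ are iid given $g_0$, Jensen's inequality gives
$$\Pr(E)=\mathbb E[f(g)f(g')]\ge(\mathbb Ef)^2.\tag{1}$$

Let $Y=\langle w,g'-g/2\rangle$ and $Y'=\langle w',g-g'/2\rangle$. The Gaussian vector $g'-g/2$ is independent of $g$ and has variance $3/4$ in every direction. Integrating out $h'$ shows that each of the events $Y>t/2$ and $Y<-t/2$ has probability at most $T(t/\sqrt3)$. The same holds for $Y'$.

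Let $S$ be the event $h,h'\in S_{g,g'}$. On $E\setminus S$ we have $\langle w,g'\rangle\le0$ or $\langle w',g\rangle\le0$, and hence $Y<-t/2$ or $Y'<-t/2$. So
$$\Pr(E\setminus S)\le2T(t/\sqrt3).\tag{2}$$

By proportionality $Q_g\otimes Q_{g'}=Q_{g'}\otimes Q_g$ on $S_{g,g'}\times S_{g,g'}$. Also $(g,g')$ is exchangeable and $S_{g,g'}=S_{g',g}$. The joint law restricted to $S$ is therefore invariant when $g$ and $g'$ are exchanged *while $h$ and $h'$ stay in place*. This gives
$$\begin{aligned}\Pr(E\cap S)&\le\Pr\big(S,\ \max\{\langle w,g\rangle,\langle w,g'\rangle\}>t\big)\\&\le2\Pr\big(S,\ \langle w,g'\rangle\ge\langle w,g\rangle,\ \langle w,g'\rangle>t\big)\\&\le2\Pr\{Y>t/2\}\le2T(t/\sqrt3).\end{aligned}$$
Together with (1) and (2) we obtain $(\mathbb Ef)^2\le4T(t/\sqrt3)\le2e^{-t^2/6}$, which is the first inequality. Integration of this tail bounds the second expectation by
$$1+\sqrt2\int_0^\infty\frac t{12}e^{-t^2/24}\,dt=1+\sqrt2.\qquad\square$$

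For a simple instance, list any number of unit vectors and select the first one with $\langle w,g\rangle>0$. The largest of the inner products may be of order $\sqrt d$. The theorem says that the first positive one is of order one, however the list is arranged.

## 4 A lower bound for every prior

**Theorem 4.1.** For every loss-driven algorithm $Q$ there is $\mu\in\mathcal M_\gamma$ such that, with probability at least $1/2$ in $\mathbf x\sim\mu^n$ and $h\sim Q(\mathbf x)$,
$$L(h)\ge c\,\frac{\sqrt{D_n}}{\gamma n}=\frac cn\min\left\{\frac{\sqrt d}{\gamma},\ \frac{\sqrt{\ln(\gamma^2n)}}{\gamma^2}\right\}.$$
In particular this holds for the Gibbs algorithm with any prior and any $\beta\le\infty$.

### 4.1 An imbalanced Gaussian mixture

Multiplying all inputs $z$ and all offsets $b$ by $3\sqrt d$ changes no loss. In the lower bounds we use these units, so $\mathcal M_\gamma$ requires $\|z\|\le3\sqrt d$ and a margin of $3\gamma\sqrt d$.

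Let $\lambda_0$ be a sufficiently large absolute constant and $C_0=e^{\lambda_0}$. Set $\alpha=24\gamma\le1/2$. The construction has two parameters,
$$\lambda_0\le\lambda\le\gamma^2d\qquad\text{and}\qquad0<p\le\lambda e^{-\lambda}.\tag{3}$$

Fix $u\in\mathbb R^d\setminus\{0\}$. Call $g\in\mathbb R^d$ *regular* if $\|g\|\le2\sqrt d$ and $|\langle g,u/\|u\|\rangle|\le3\gamma\sqrt d$. The probability $\eta$ that a standard Gaussian vector is irregular does not depend on $u$, and by Gaussian concentration
$$\eta\le e^{-d/2}+e^{-9\gamma^2d/2}\le2e^{-4\lambda}.$$

To sample from $\mu_u$, draw a standard Gaussian $g$ and, independently, one of three types.

| Type | Probability | Raw example |
|---|---|---|
| positive | $p$ | $(g+\alpha u,\,1)$ |
| negative | $pe^{\lambda/2}$ | $(g,\,-1)$ |
| idle | the remainder | $(0,\,-1)$ |

Return the raw example if $g$ is regular, and $(0,-1)$ otherwise. Write $L_u$ for the true error under $\mu_u$, and set
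$$\mathcal W_u=\{(w,b):\sqrt\lambda/2\le b\le\alpha\langle w,u\rangle\}.$$
From now on $u$ is itself standard Gaussian, and $\mathbf x\sim\mu_u^n$ is generated from noise vectors $g_1,\dots,g_n$.

**Lemma 4.2.**

(i) With probability at least $0.9$ we have $\mu_u\in\mathcal M_\gamma$.

(ii) If $L_u(h)<p/4$, then $h\in\mathcal W_u$.

(iii) For every fixed $h$ we have $\Pr\{h\in\mathcal W_u\}\le e^{-\lambda/(8\alpha^2)}$.

(iv) There is a sample $\mathbf x^0$, independent of $u$, which with probability at least $0.95$ differs from $\mathbf x$ in at most $40pn$ places.

*Proof.* (i) By Chebyshev's inequality $\sqrt d/2\le\|u\|\le2\sqrt d$ with probability at least $0.9$. Then all inputs have norm at most $3\sqrt d$. Their component along $u/\|u\|$ is at most $3\gamma\sqrt d$ for label $-1$ and at least $9\gamma\sqrt d$ for label $1$. Take $b^*=6\gamma\sqrt d$.

(ii) If $b>\alpha\langle w,u\rangle$, the positive type contributes at least $p(1/2-\eta)\ge p/4$ to $L_u(h)$. If $b<\sqrt\lambda/2$, the negative type contributes at least $pe^{\lambda/2}(T(\sqrt\lambda/2)-\eta)$. This exceeds $p/4$, because $T(\sqrt\lambda/2)\ge e^{-\lambda/2}$ for $\lambda\ge\lambda_0$.

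(iii) The event requires the standard Gaussian variable $\langle w,u\rangle$ to be at least $\sqrt\lambda/(2\alpha)$.

(iv) Let $x_i^0=(g_i,-1)$ for the negative type and $x_i^0=(0,-1)$ otherwise. The expected number of differences is at most $pn(1+\eta e^{\lambda/2})\le2pn$. Apply Markov's inequality. $\square$

All our lower bounds are proved by verifying
$$\Pr\{L_u(h)<p/4\}\le0.4\tag{4}$$
on average over $u$. By (i) there is then a fixed $\mu_u\in\mathcal M_\gamma$ under which $L(h)\ge p/4$ with probability at least $1/2$.

### 4.2 Success requires overshoot

Let $P$ be the set of indices of positive type, and define the overshoot event
$$O_t=\Big\{h\in\mathcal W_u,\ \sum_{i\in P}\langle w,g_i\rangle>t|P|\Big\}.$$

**Lemma 4.3.** Let $t\ge1$, $\lambda=\gamma^2D_n$ and $p=\sqrt\lambda/(80t\alpha^2n)$. Then (3) holds, and

(i) for every partial algorithm, $\Pr\{h\in\mathcal W_u\}\le0.15+\Pr(O_t)$;

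(ii) for every loss-driven partial algorithm, $\Pr(O_t)\le3e^{-t^2/24}$.

*Proof.* Condition (3) follows from the standing assumptions and $\gamma^2n\ge e^\lambda$.

(i) Let $N$ be the set of non-idle indices. By Markov's inequality, with probability at least $0.9$,
$$|P|\le20pn\qquad\text{and}\qquad|N|\le40pne^{\lambda/2}.$$
Condition on types with these properties, and define
$$\xi=u-\alpha\sum_{i\in P}g_i,\qquad s=\frac{\sqrt\lambda}{4\alpha}.$$
The vector $\xi$ and the raw inputs are jointly Gaussian. It is uncorrelated with $g_i+\alpha u$ for $i\in P$ and with $g_i$ for $i\notin P$, so it is independent of the raw sample. Its variance in every direction is $\sigma^2=1+\alpha^2|P|\le\sqrt\lambda$.

The actual sample also depends on the set $J^*\subseteq N$ of irregular indices. For fixed $J\subseteq N$ let $\mathbf x^J$ be the raw sample with the examples in $J$ replaced by $(0,-1)$. Then $\mathbf x^J$ is independent of $\xi$, and $\Pr\{J^*=J\}\le\eta^{|J|}$. Hence
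$$\Pr\{J^*=J,\ \langle w,\xi\rangle\ge s\}=\mathbb E\big[1\{J^*=J\}\,Q(\mathbf x^J)\{\langle w,\xi\rangle\ge s\}\big]\le\min\big\{\eta^{|J|},\,e^{-s^2/(2\sigma^2)}\big\}.$$
Bound the minimum by the geometric mean and sum over $J$. Since $|N|\sqrt\eta\le\alpha^{-2}$, we get
$$\Pr\{\langle w,\xi\rangle\ge s\}\le(1+\sqrt\eta)^{|N|}e^{-s^2/(4\sigma^2)}\le\exp\left(\frac{1-\sqrt\lambda/64}{\alpha^2}\right)\le0.05 .$$

If $h\in\mathcal W_u$, then $\langle w,u\rangle\ge2s$. If in addition $\langle w,\xi\rangle<s$, then
$$\sum_{i\in P}\langle w,g_i\rangle>s/\alpha=20tpn\ge t|P|,$$
so $O_t$ occurs.

(ii) Condition on $u$ and the types. If $P$ is empty, so is $O_t$. Otherwise fix $i\in P$ and all $g_j$ with $j\ne i$, and regard $Q(\mathbf x)$ as a kernel in $g_i$.

Suppose $h\in\mathcal W_u$ and $\langle w,g_i\rangle>0$. If $g_i$ is regular, then $\ell(h,x_i)=0$ because $\langle w,g_i+\alpha u\rangle>b$. If $g_i$ is irregular, then $x_i=(0,-1)$, and $\ell(h,x_i)=0$ because $b>0$. The other examples do not depend on $g_i$. Definition 2.1 therefore gives the hypothesis of Theorem 3.1 with $\mathcal W=\mathcal W_u$, and
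$$\mathbb E\big[1\{h\in\mathcal W_u\}\,e^{\langle w,g_i\rangle_+^2/24}\big]\le3 .$$
The function $a\mapsto e^{a_+^2/24}$ is convex, so the same bound holds with $\langle w,g_i\rangle$ replaced by its average over $i\in P$. Markov's inequality concludes the proof. $\square$

*Proof of Theorem 4.1.* Take $t=10$. Lemma 4.2 (ii) and Lemma 4.3 bound the probability in (4) by $0.15+3e^{-100/24}<0.2$. The value of $p$ is a constant multiple of $\sqrt\lambda/(\gamma^2n)=\sqrt{D_n}/(\gamma n)$. $\square$

## 5 Interpretation of Theorem 4.1

In the example, the frequent class forces the offset $b$ up to order $\sqrt\lambda$. To recognize the rare class, $\alpha\langle w,u\rangle$ has to reach this offset. Without overshoot each rare example contributes only about $\alpha^2$ to it, so about $\sqrt\lambda/\alpha^2$ rare examples are needed. The prior does not appear in this account.

### 5.1 Finite temperatures

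At finite $\beta$ the scarcity of good hypotheses is a second obstacle.

**Proposition 5.1.** For every prior and $\beta<\infty$ there is $\mu\in\mathcal M_\gamma$ such that $L(h)\ge cD_\beta/\beta$ with probability at least $1/2$ in $\mathbf x\sim\mu^n$ and $h\sim\hat G_\beta(\mathbf x)$.

*Proof.* Take $\lambda=\gamma^2D_\beta$ and $p=\lambda/(1280\alpha^2\beta)$, which satisfy (3). On the event of Lemma 4.2 (iv) we have $|\hat L(h,\mathbf x)-\hat L(h,\mathbf x^0)|\le40p$ for all $h$, and therefore $\hat G_\beta(\mathbf x)\le e^{80\beta p}\hat G_\beta(\mathbf x^0)$. Since $\mathbf x^0$ is independent of $u$, Lemma 4.2 (iii) gives
$$\Pr\{h\in\mathcal W_u\}\le0.05+e^{80\beta p-\lambda/(8\alpha^2)}=0.05+e^{-\lambda/(16\alpha^2)}.$$
This implies (4). $\square$

### 5.2 The best prior

The next theorem shows that the lower bounds have the right order. The *Gaussian prior* is the law of $(w,b)/\|w\|$ for a standard Gaussian vector $(w,b)\in\mathbb R^{d+1}$. The proof is in Appendix A.

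**Theorem 5.2.** Let $\pi$ be the Gaussian prior, $\mu\in\mathcal M_\gamma$ and $\delta\in(0,1)$. With probability at least $1-\delta$ in $\mathbf x\sim\mu^n$ and $h\sim\hat G_\beta(\mathbf x)$,
$$L(h)\le C\left(\frac{\sqrt{D_n}}{\gamma n}+\frac{\ln(\gamma^2\beta)}{\gamma^2\beta}+\frac{\ln(3/\delta)}{\min\{n,\beta\}}\right).$$

We write $\asymp$ for equality up to absolute constant factors.

**Corollary 5.3.** (i) $\displaystyle\inf_{\pi,\beta}\mathcal R(\hat G_\beta)\asymp\frac{\sqrt{D_n}}{\gamma n}$.

(ii) If $d\ge\gamma^{-2}\ln(\gamma^2n)$, then for every $\beta$
$$\inf_\pi\mathcal R(\hat G_\beta)\asymp\frac1{\gamma^2}\left(\frac{\sqrt{\ln(\gamma^2n)}}n+\frac{\ln(\gamma^2\beta)}\beta\right).$$

*Proof.* The upper bounds follow by integrating the tail in Theorem 5.2, with $\beta=\infty$ for (i). Theorem 4.1 gives the lower bound in (i) and the first term in (ii). If $\gamma^2\beta\le(\gamma^2n)^2$, then $D_\beta\ge\ln(\gamma^2\beta)/(2\gamma^2)$, and Proposition 5.1 gives the second term. Otherwise the second term is at most $(\gamma^2\beta)^{-1/2}\le1/(\gamma^2n)$, so the first dominates it. $\square$

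Cooling below the temperature $\beta=n$ thus improves the optimal worst-case rate in high dimension. The improvement ends when $\beta$ reaches the order $n\sqrt{\ln(\gamma^2n)}$.

### 5.3 The volume bound

The complexity in Maurer (2025) is
$$\Lambda_\beta(h,\mathbf x)=\inf_r\Big[\beta r-\ln\pi\{h':\hat L(h',\mathbf x)\le\hat L(h,\mathbf x)+r\}\Big].$$
The proof of his Theorem 3.1 shows that it dominates the log-density of $\hat G_\beta(\mathbf x)$ at $h$. The resulting bound on $L(h)$ is $\hat L+\sqrt{2\hat LB}+2B$, where $B=(\Lambda_\beta+\ln(2\sqrt n/\delta))/n$. Whenever this bound is valid, it is at least the maximum in the following statement.

**Proposition 5.4.** For every prior and every $\beta$ there is $\mu\in\mathcal M_\gamma$ such that with probability at least $1/2$
$$\max\left\{L(h),\ \frac1n\ln\frac{d\hat G_\beta(\mathbf x)}{d\pi}(h)\right\}\ge c\,\frac{D_n}n .$$

*Proof.* Take $\lambda=\gamma^2D_n$ and $p=D_n/n$, which satisfy (3), and let $m=\lambda/(16\alpha^2)$. The probability that $h\in\mathcal W_u$ and the log-density is at most $m$ is bounded by $e^m\,\mathbb E\,\pi(\mathcal W_u)\le e^{-m}$, by Lemma 4.2 (iii). Now use Lemma 4.2 (ii) and choose $u$ as after (4). $\square$

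In high dimension the Gaussian prior attains the order $D_n/n$ at zero temperature, by (5) below and Corollary 4.2 of Maurer (2025). For $d\ge\gamma^{-2}\ln(\gamma^2n)$ the worst-case rates are therefore as follows.

| Quantity | Order |
|---|---|
| Volume bound, best prior and temperature | $\ln(\gamma^2n)/(\gamma^2n)$ |
| Error of the Gibbs algorithm, best prior and temperature | $\sqrt{\ln(\gamma^2n)}/(\gamma^2n)$ |
| Error of the best algorithm | $1/(\gamma^2n)$ |

## 6 Beyond the Gibbs algorithm

Theorem 6.1 of Maurer (2025) allows posterior densities $q(\hat L(h,\mathbf x),\mathbf x)$ which are non-increasing and log-Lipschitz in the first argument. The dependence on the second argument is arbitrary, so these algorithms need not be loss-driven. They may, for example, choose the temperature after inspecting the data. This freedom gains at most a factor of order $\sqrt{\ln D_n}$, even without the Lipschitz condition.

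**Theorem 6.1.** Let $\pi$ be any prior, and let $Q$ be an algorithm with density $q(\hat L(h,\mathbf x),\mathbf x)$ relative to $\pi$, where $q$ is measurable and non-increasing in its first argument. Then there is $\mu\in\mathcal M_\gamma$ such that with probability at least $1/2$
$$L(h)\ge\frac c{\gamma n}\sqrt{\frac{D_n}{\ln D_n}} .$$

So no algorithm in this class has a dimension-free guarantee $C(\gamma)/n$ either. The proof, given in Appendix B, writes $Q$ as a data-dependent mixture of loss-driven algorithms and shows that only few of them matter.

## 7 Related work

The closest work is Maurer (2025). Its continuation by Maurer, Mirzaei and Pontil (2026) works with the exact log-density, to which Proposition 5.4 also applies. Margins were related to the volume of consistent halfspaces by Herbrich and Graepel (2002). The shifted Gaussian used in Appendix A comes from Langford and Shawe-Taylor (2002).

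Grønlund, Kamma and Larsen (2020) and Larsen and Schalburg (2025) show that $\ln(\gamma^2n)/(\gamma^2n)$ is the right order for the worst halfspace with empirical margin $\gamma$. Such a lower bound exhibits one bad hypothesis, which a prior could avoid. Livni and Moran (2020) prove a limitation which holds for every prior, but it concerns the value of PAC-Bayesian bounds rather than the error. Bousquet et al. (2020) give classes on which all proper learners are suboptimal. In the present problem a proper learner, the perceptron, is optimal.

Definition 2.1 is a form of the independence of irrelevant alternatives (Luce, 1959). The proof of Proposition 5.1 is the packing argument of differential privacy (Hardt and Talwar, 2010). The subsampling in Appendix A is in the spirit of Clarkson and Shor (1989) and of stable compression (Bousquet et al., 2020). The auxiliary random set there follows Edwards and Sokal (1988).

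## 8 Conclusion and future directions

The main contributions are the overshoot bound and the resulting lower bound for all priors and regularizers. For large-margin halfspaces in high dimension, the volume bound can be improved by the factor $\sqrt{\ln(\gamma^2n)}$ and no further.

The result is a worst-case statement about the 0-1 loss. The support vector machine minimizes a fixed regularizer subject to zero hinge loss, and it escapes the lower bound. It remains open whether the factor $\sqrt{\ln D_n}$ in Theorem 6.1 can be removed, and whether there is a comparable obstruction for nonlinear classifiers such as neural networks.

## A Proof of Theorem 5.2

Let $\nu$ be the standard Gaussian measure on $\mathbb R^{d+1}$. We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). The $\nu$-measure of an intersection of centered slabs is at least the product of their measures (Šidák, 1967).

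The loss is invariant under positive scaling of $h$, so we may take $h\in\mathbb R^{d+1}$ with prior $\nu$. Set $v_i=y_i(z_i,-1)/\sqrt{1+\|z_i\|^2}$. Then $h$ is correct on $x_i$ exactly if $\langle h,v_i\rangle>0$.

There is a unit vector $a$ with $\langle a,v_i\rangle\ge\gamma/2$ for all $i$. If $|b^*|\le1$, normalize $(w^*,b^*)$. Otherwise all labels agree and $a=(0,\operatorname{sign}b^*)$ works. For $A\subseteq[n]$ define
$$K_A=\{h:\langle h,v_i\rangle>0\text{ for all }i\in A\},\qquad V(A)=\nu(K_A),\qquad\nu_A=\nu(\cdot\mid K_A).$$

**Step 1: volumes.** We claim that
$$\ln\frac1{V([n])}\le\frac{6\ln(\gamma^2n)}{\gamma^2}\qquad\text{and, for }\beta<\infty,\qquad\ln\frac1{Z_\beta(\mathbf x)}\le\frac{5\ln(\gamma^2\beta)}{\gamma^2}.\tag{5}$$

For $\tau>0$ let $m=(2\tau/\gamma)a$ and $S=\{h:|\langle h,v_i\rangle|<\tau\text{ for all }i\}$. Then $m+S\subseteq K_{[n]}$. The symmetry of $S$ and Šidák's inequality give
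$$V([n])\ge e^{-\|m\|^2/2}\int_S\cosh\langle m,h\rangle\,d\nu\ge e^{-2\tau^2/\gamma^2}\big(1-e^{-\tau^2/2}\big)^n.$$
The choice $\tau^2=2\ln(\gamma^2n)$ proves the first inequality.

Under the shift of $\nu$ by $m$, the mean of $\hat L$ is at most $T(\tau)$. A change of measure and Jensen's inequality give $-\ln Z_\beta\le2\tau^2/\gamma^2+\beta T(\tau)$. The choice $\tau^2=2\ln(\gamma^2\beta)$ proves the second inequality.

**Step 2: deleting one example.** For $i\in A$ let $\epsilon_i=1-V(A)/V(A\setminus i)$. We claim that for every $A\subseteq[n]$
$$\sum_{i\in A}\epsilon_i\le M:=14\sqrt{D_n}/\gamma.\tag{6}$$

A repeated vector has $\epsilon_i=0$, and deleting one copy decreases no other term. So we may assume that the $v_i$ are distinct. By the margin condition no two of them are opposite. Up to a null set the boundary of $K_A$ is then the disjoint union of the faces $\{h\in K_{A\setminus i}:\langle h,v_i\rangle=0\}$. Let $s_i$ be the surface integral of the Gaussian density over the $i$-th face. The divergence theorem gives
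$$\int_{K_A}h\,d\nu=\sum_{i\in A}s_iv_i.\tag{7}$$

Let $f$ be the density of $\langle h,v_i\rangle$ under $\nu_{A\setminus i}$. It gives mass $\epsilon_i<1$ to the negative half-line, and $f(0)=s_i/V(A\setminus i)$. By Prékopa's theorem $f(t)e^{t^2/2}$ is log-concave.

If $\epsilon_i>0$, then $0$ is interior to the support of $f$, so $f(t)\le f(0)e^{\kappa t-t^2/2}$ for some $\kappa\in\mathbb R$ and all $t$. The half-line on which $\kappa t\le0$ therefore has mass at most $2f(0)$. This gives $\epsilon_i(1-\epsilon_i)\le2f(0)$, which is the same as $\epsilon_i\le2s_i/V(A)$. Taking the inner product of (7) with $a$ we obtain
$$\sum_{i\in A}\epsilon_i\le\frac4\gamma\int\langle h,a\rangle\,d\nu_A .$$

Since $K_A$ is a cone, $\|h\|$ has the same law under $\nu_A$ and $\nu$, so the integral is at most $\sqrt{d+1}$. By Jensen's inequality and $\int e^{t\langle h,a\rangle}d\nu_A\le e^{t^2/2}/V(A)$, it is also at most $\sqrt{2\ln(1/V(A))}$. With $V(A)\ge V([n])$ and (5) this proves (6).

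**Step 3: deleting half of the examples.** Let $J$ contain each element of $A$ independently with probability $s$, and let $F(s)=\mathbb E[1/V(J)]$. Differentiating this polynomial and applying (6) to $J$ gives
$$sF'(s)=\mathbb E\sum_{i\in J}\left(\frac1{V(J)}-\frac1{V(J\setminus i)}\right)\le MF(s).$$
Hence $1/V(A)=F(1)\le2^MF(1/2)$. Since $K_A\subseteq K_J$, we get the inequality of measures
$$\nu_A\le2^M\sum_{J\subseteq A}2^{-|A|}\nu_J.\tag{8}$$

**Step 4: the Gibbs posterior.** Let $\theta=e^{-\beta/n}$ and draw $h'\sim\hat G_\beta(\mathbf x)$. Form $A$ by including each index on which $h'$ is correct independently with probability $1-\theta$. The joint density of $(h',A)$ is proportional to $1_{K_A}(h')(1-\theta)^{|A|}\theta^{n-|A|}$. So $h'$ has conditional law $\nu_A$ given $A$, and a fresh draw $h\sim\nu_A$ again has law $\hat G_\beta(\mathbf x)$.

Fix $r\ge0$ and $\epsilon\in(0,1)$, and let $E=\{h:L(h)>\epsilon,\ n\hat L(h,\mathbf x)\le r\}$. Set $\rho=(1-\theta)/2$ and $\omega(J)=\rho^{|J|}(1-\rho)^{n-|J|}$.

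Given $h'$, a uniformly random subset of $A$ contains each correct index independently with probability $\rho$. If $h'$ makes at most $r$ errors, the law of this subset is at most $(1-\rho)^{-r}\omega\le2^r\omega$. Then (8) gives
$$\Pr\{h\in E,\ n\hat L(h',\mathbf x)\le r\}\le2^{M+r}\sum_{J\subseteq[n]}\omega(J)\,\mathbb E_{\mathbf x}[\nu_J(E)].$$

The measure $\nu_J$ is independent of the examples outside $J$, and
$$1_E(h)\le2^r\,1\{L(h)>\epsilon\}\prod_{i\notin J}2^{-\ell(h,x_i)}.$$
It follows that $\mathbb E_{\mathbf x}[\nu_J(E)]\le2^r(1-\epsilon/2)^{n-|J|}$. Summing over $J$ and using $1-\rho\ge1/2$, we arrive at
$$\Pr\{L(h)>\epsilon\}\le2^{M+2r}e^{-n\epsilon/4}+2\Pr\{n\hat L(h,\mathbf x)>r\}.$$

For $\beta=\infty$ take $r=0$, and the last probability vanishes. For $\beta<\infty$ the posterior mass of $\{n\hat L>r\}$ is at most $e^{-\beta r/n}/Z_\beta(\mathbf x)$. By (5) this is at most $\delta/3$ for
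$$r=\frac n\beta\left(\frac{5\ln(\gamma^2\beta)}{\gamma^2}+\ln\frac3\delta\right).$$
Finally take $\epsilon=(4/n)\big((M+2r)\ln2+\ln(3/\delta)\big)$. If this is at least one, the claim is trivial. Otherwise $\Pr\{L(h)>\epsilon\}\le\delta$. $\square$

## B Proof of Theorem 6.1

For $r=0,\dots,n$ let $Q_r(\mathbf x)$ be $\pi$ conditioned on $\{n\hat L(\cdot,\mathbf x)\le r\}$, or the zero measure if this set is null. Each $Q_r$ is a loss-driven partial algorithm. With $q_r=q(r/n,\mathbf x)$ and $q_{n+1}=0$ we have
$$Q(\mathbf x)=\sum_{r=0}^na_r(\mathbf x)Q_r(\mathbf x),\qquad a_r(\mathbf x)=(q_r-q_{r+1})\,\pi\{n\hat L(\cdot,\mathbf x)\le r\}.$$
The weights $a_r$ are non-negative and sum to one.

Use the parameters of Lemma 4.3 with $t=\sqrt{24\ln(60D_n)}$, and write $k=pn$. Then $90k+1\le D_n$, and $p$ has the order claimed in the theorem. It remains to verify (4). Let $\Gamma_u=\{h:L_u(h)<p/4\}\subseteq\mathcal W_u$. Split $Q=Q'+Q''$, where $Q'$ collects the terms with $r<90k$.

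**Small levels.** We have $Q'\le\sum_{r<90k}Q_r$. Apply Lemma 4.3 (i) to $Q'$ and Lemma 4.3 (ii) to each $Q_r$. This gives
$$\mathbb E\,Q'(\mathbf x)(\Gamma_u)\le0.15+3D_ne^{-t^2/24}=0.2 .$$

**Large levels.** Only those $u$ with $\pi(\Gamma_u)>0$ contribute. For such $u$, the mean of $n\hat L(\cdot,\mathbf x)$ under $\pi(\cdot\mid\Gamma_u)$ has expectation at most $k/4$. With probability at least $0.95$ this mean is at most $5k$, and then at least half of the prior mass of $\Gamma_u$ satisfies $n\hat L(\cdot,\mathbf x)\le10k$.

The set $B=\{h:n\hat L(h,\mathbf x^0)\le50k\}$ is independent of $u$. On the event of Lemma 4.2 (iv),
$$\{n\hat L(\cdot,\mathbf x)\le10k\}\subseteq B\subseteq\{n\hat L(\cdot,\mathbf x)\le90k\}.$$
When both events occur we have $\pi(B)>0$, and for all $r\ge90k$
$$Q_r(\mathbf x)(\Gamma_u)\le\frac{\pi(\Gamma_u)}{\pi(B)}\le2\,\pi(\mathcal W_u\mid B).$$
Lemma 4.2 (iii) now gives
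$$\mathbb E\,Q''(\mathbf x)(\Gamma_u)\le0.1+2e^{-\lambda/(8\alpha^2)}\le0.15 .$$

The two parts add up to at most $0.35$, which proves (4). $\square$
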